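\documentclass[aps,onecolumn,notitlepage,amsmath]{revtex4-1}

\usepackage{amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ket}[1]{\left| #1 \right\rangle}
\newcommand{\ketbra}[2]{| #1 \rangle\langle #2 |}
\newcommand{\avg}[1]{\langle #1 \rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poi}{\mathrm{Poi}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Constant-depth circuits nearly optimize random quantum $k$-SAT at large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We bound the range of energy densities of random quantum satisfiability ($k$-QSAT) that lies out of reach of constant-depth circuits. The clause size $k$ and clause density $\alpha$ are fixed as the number of qubits grows. We prove the following.
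(i) For any bounded ensemble of $k$-body terms on a sparse random graph, a constant-depth circuit with ancillas, written down in linear time, comes within an explicit distance of the ground state energy. For $k$-QSAT this distance is $2^{1-k}\sqrt{\alpha\ln 2}+\epsilon$ per qubit, for any $\epsilon>0$.
(ii) For $k\ge33$ and every $\alpha$, such circuits attain a fraction $1-80k^22^{-k/2}$ of the optimal energy of $k$-QSAT, measured from its infinite temperature value. Product states attain at most $O(\sqrt{\ln k}\,(\alpha^{-1/2}+k^22^{-k/2}))$.
(iii) In the diluted quantum $k$-spin glass the distance is at most $(\sqrt{2\ln2}+o(1))\sqrt\alpha$ as $\alpha\to\infty$, although the ground state energy is exponentially large in $k$ on this scale.
The depth depends on the ensemble, on $\alpha$ and on $\epsilon$. It is obtained by compactness, with no explicit bound. We do not decide whether the remaining window of energies contains an intrinsically quantum phase.
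\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
\label{sec:introduction}

A state prepared by a constant-depth circuit is a classical witness for its own energy, since each local term can be evaluated inside a light cone of bounded size. Hamiltonians whose low energy states all escape such a description \cite{FH} are now known to exist \cite{ABN}, but they are carefully built from quantum codes. It is natural to ask whether generic frustration on an expanding graph has the same effect, and if so over how wide a range of energies.

Hsu, Laumann, L\"auchli, Moessner and Sondhi \cite{Hsu} posed this question for random $k$-QSAT, in which about $\alpha N$ Haar random rank one projectors act on random $k$-tuples of $N$ qubits. They proposed a phase diagram in the plane of clause density and energy density, with four kinds of region:
\begin{itemize}
\item PS, where the energy is reached by product states;
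\item C, where it needs entangled states, but ones whose energy can be computed efficiently on a classical computer;
\item Q, where it is reached only by states with no such description;
\item the inaccessible region below the ground state.
\end{itemize}
Each accessible region may divide further according to whether the states are easy or hard to find. They estimated the boundary of PS by numerical and cavity methods, and left the existence and extent of C and Q open.

In this paper we determine the large-scale shape of this diagram for large $k$. Consider the interval of energies between the ground state and infinite temperature. At every density, all but a fraction $O(k^22^{-k/2})$ of the interval is reached by constant-depth circuits that can be found in linear time. The region Q, and any region in which no witness is easy to find, must fit into what remains. Product states cover a vanishing fraction of the interval once $\alpha\gg\ln k$. At those densities nearly the whole diagram is therefore C, and easy.

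The mechanism is thermodynamic. We start with the ground state of an unrelated random instance and replace its clauses, a few at a time, by those of the instance we want to solve. The old clauses are allowed to appear and disappear like particles at a chemical potential. If adding a clause multiplies the partition function of a pure phase by $z$, then inserting it slowly costs $-\ln z$, while withdrawing one unit of the fluctuating clauses returns $1-z$. The net loss $z-1-\ln z$ is of second order in $\ln z$. It is tiny for a random projector, because no state has much overlap with a typical one. The exchange takes a bounded number of local rounds, so it sees only small, independent pieces of the initial state. Each qubit can prepare those pieces for itself.

Earlier rigorous work on random QSAT has mostly concerned zero energy. Product states satisfy typical instances up to a density below one \cite{Laumann,Lee}, and the quantum local lemma gives satisfying states up to densities of order $2^k/k^2$ \cite{AKS}. That lemma is constructive under a spectral gap assumption \cite{GS}. Trivial ground states are known for commuting Hamiltonians on graphs of high girth \cite{Hastings}, and good product states for two-body Hamiltonians of high degree \cite{BH}. Neither result covers sparse QSAT with $k\ge3$. Shallow circuits are also known to improve on product states under a variance condition \cite{AGMS}.

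For random $k$-body Pauli Hamiltonians, Basso, Chen and Dalzell \cite{BCD} gave a dissipative algorithm reaching a fraction $\Omega(1/k)$ of the optimum. In the dense model this becomes a constant fraction in view of the upper bound of Ref.~\cite{BKM}. Al-Ghattas and Gamarnik \cite{AG} showed that circuits of any fixed depth miss the ground state of the diluted model, at large $k$, if the density is then sent to infinity. They conjectured that a gap persists at fixed density. We take the limits in the latter order and bound that gap from above. Near-optimality of local algorithms is not a general feature of random problems. It fails for quantum hypergraph Max-Cut \cite{MA}, by an overlap gap argument of the kind familiar from classical spin glasses \cite{CGPR}.

Several of our ingredients have clear precedents. The observation that noncommuting random terms have small expectation values in every state, so that quenched and annealed free energies nearly agree, was made quantitative through the commutation index in Ref.~\cite{ACKK}. Our theorem can be read as a constructive counterpart. Replacing clauses one by one is the interpolation method for diluted spin glasses \cite{FL,BGT}. The derivation of equilibrium from the impossibility of extracting work follows Pusz and Woronowicz \cite{PW}. The use of a type III$_1$ system as a catalyst is familiar from the theory of embezzlement \cite{LSWW}.

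The paper is arranged as follows. Section~\ref{sec:model} defines the ensembles and states the results. Section~\ref{sec:local} studies the cost of inserting one clause. Section~\ref{sec:exchange} exchanges one instance for another, and Section~\ref{sec:seed} removes the need for the initial ground state. Section~\ref{sec:phase} applies the general theorem, and Section~\ref{sec:conclusion} discusses what remains open. The facts we use about infinite quantum systems and Haar averages are collected in Appendices~\ref{app:kms} and~\ref{app:haar}.

\section{Model and results}
\label{sec:model}

Fix $k\ge2$ and a probability law $\pi$, with bounded support, on Hermitian operators on $k$ qubits. A \emph{slot} $s$ is an ordered $k$-tuple of distinct qubits. A \emph{clause} is a pair $(s,h)$, and $h_s$ denotes $h$ acting on $s$. We write $\Poi_\alpha$ for the law of a multiset $G$ containing a Poisson number, with mean $\alpha N$, of independent clauses with $s$ uniform and $h\sim\pi$. The Hamiltonian and its ground state energy density are
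\begin{align}
H_G=\sum_{(s,h)\in G}h_s,\qquad e_0(\alpha)=\liminf_{N\to\infty}\frac{\E\,E_0(G)}{N},
\end{align}
where $E_0(G)$ is the lowest eigenvalue of $H_G$. One clause changes $E_0$ by a bounded amount. By Azuma's inequality and the Poisson tail bound, deviations of $E_0$ of order $N$ from its mean are therefore exponentially unlikely. In particular, for any $\epsilon>0$, no state has energy below $N(e_0-\epsilon)$, with high probability as $N\to\infty$ (w.h.p.). The results below hold equally for the Erd\H{o}s--R\'enyi ensemble, which has the same $e_0$ and the same local limit.

A \emph{shallow algorithm} is a classical procedure which turns $G$, in linear time, into a circuit of depth $D$ on at most $DN$ qubits. The constant $D$ and the finite set of two-qubit gates that it uses do not depend on $N$. Its output $\sigma_G$ is the state of the $N$ problem qubits after the circuit acts on $\ket{0\cdots0}$. The energy density of $\sigma_G$ can be computed classically in linear time to any fixed precision.

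Let $\chi(y)=e^y-1-y$, and define
\begin{align}
\label{eq:psi}
\psi(\beta)=\sup_{\rho}\;\E_{h\sim\pi}\max\Big\{\chi\big(-\beta\Tr\rho h\big),\ \chi\big(\ln\Tr\rho\, e^{-\beta h}\big)\Big\}.
\end{align}
The supremum is over product density matrices $\rho=\rho_1\otimes\cdots\otimes\rho_k$, so $\psi$ is a property of a single clause.

\begin{theorem}
\label{thm:main}
For every $k\ge2$, every bounded law $\pi$ and all $\alpha,\beta,\epsilon>0$, there is a shallow algorithm such that w.h.p.\ over $G\sim\Poi_\alpha$,
\begin{align}
\label{eq:main}
\frac{\Tr\sigma_GH_G}{N}\le e_0(\alpha)+\frac{\ln2+\alpha\,\psi(\beta)}{\beta}+\epsilon .
\end{align}
\end{theorem}

The algorithm is specified by a finite table that depends on $k,\pi,\alpha,\beta,\epsilon$ but not on $N$ or $G$. We prove that the table exists and do not bound its size.

Random $k$-QSAT is the case $h=\Pi=\ketbra{\phi}{\phi}$ with $\ket\phi$ Haar random. Its energy per qubit at infinite temperature is $\alpha2^{-k}$. We define the \emph{gain} of a state $\sigma$ as $\alpha2^{-k}-\Tr\sigma H_G/N$, so that the optimal gain is $\Gamma_0(\alpha)=\alpha2^{-k}-e_0(\alpha)$.

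\begin{theorem}
\label{thm:qsat}
Consider random $k$-QSAT at any fixed density $\alpha>0$.
\begin{enumerate}
\item[(a)] For $k\ge2$ and $\epsilon>0$, some shallow algorithm w.h.p.\ has gain at least $\Gamma_0(\alpha)-2^{1-k}\sqrt{\alpha\ln2}-\epsilon$.
\item[(b)] For $k\ge33$, some shallow algorithm w.h.p.\ has gain at least $(1-80k^22^{-k/2})\,\Gamma_0(\alpha)$.
\item[(c)] For $k\ge33$, w.h.p.\ every product state has gain at most $C\sqrt{\ln k}\,(\alpha^{-1/2}+k^22^{-k/2})\,\Gamma_0(\alpha)$, where $C$ is an absolute constant.
\end{enumerate}
\end{theorem}

In the diluted quantum $k$-spin glass, $h=\sum_ag_aP_a$. The sum runs over the $3^k$ Pauli strings of weight $k$, and the $g_a$ are independent standard Gaussians.

\begin{corollary}
\label{cor:pspin}
For this model with $k\ge2$ fixed, there is for each $\alpha$ a shallow algorithm whose energy per qubit is w.h.p.\ at most $e_0(\alpha)+(\sqrt{2\ln2}+o(1))\sqrt\alpha$, where $o(1)\to0$ as $\alpha\to\infty$.
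\end{corollary}

For comparison, at large $k$ and then large $\alpha$, the quantity $|e_0|/\sqrt\alpha$ is at least of order $3^{k/2}/k$, while product states reach at most about $\sqrt{2\ln k}$ \cite[Theorem~1]{AG}.

\section{Local thermodynamics}
\label{sec:local}

We begin the proof of Theorem~\ref{thm:main} with two reductions. Replacing $h$ by $\beta h$, we may take $\beta=1$. We then write $\psi=\psi(1)$ and let $b$ bound $\|h\|$. Rounding each $h$ to a fine net changes all energies per clause, and $\psi$, by arbitrarily little. We may therefore assume that $\pi$ has finite support.

\subsection{Moves and work}

An \emph{environment} $x$ is a finite or countable set of qubits with a multiset of clauses of bounded degree and a distinguished slot $s$. Two qubits are adjacent if they share a clause, and every qubit is connected to some qubit of $s$. We write $H$ for the formal Hamiltonian of $x$.

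A \emph{bath} is a finite-dimensional system in a state $\tau>0$, with Hamiltonian $H_\tau=-\ln\tau$. A \emph{move} is a unitary $U$ on finitely many qubits and a bath, accompanied by a change of Hamiltonian $H_{\rm i}\to H_{\rm f}$. Its \emph{work} on a positive functional $\mu$ is
\begin{align}
w_U(\mu)=(\mu\otimes\tau)\big(U^\dagger(H_{\rm f}+H_\tau)U-H_{\rm i}-H_\tau\big).
\end{align}
All but finitely many terms cancel, so this is the expectation of a local operator. We need two kinds of move for each $h$.
\begin{itemize}
\item An \emph{insertion move} has $H_{\rm i}=H$ and $H_{\rm f}=H+h_s$.
\item An \emph{exchange move} may also act on a flag qubit that records whether the clause $(s,h)$ is present. It has $H_{\rm i}=H_{\rm f}=H+h_s\otimes\ketbra11$.
\end{itemize}
We write $\mu_0\oplus\mu_1$ for $\mu_0\otimes\ketbra00+\mu_1\otimes\ketbra11$.

In a finite system, suppose that a move takes $\rho\otimes\tau$ to a state with marginals $\rho'$ and $\tau'$. Subadditivity gives $S(\rho')+S(\tau')\ge S(\rho)+S(\tau)$. Also $S(\tau')\le\Tr\tau'H_\tau$, with equality for $\tau'=\tau$. Hence
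\begin{align}
\label{eq:secondlaw}
S(\rho')-\Tr\rho'H_{\rm f}\ \ge\ S(\rho)-\Tr\rho H_{\rm i}-w_U(\rho).
\end{align}

Equilibrium in an infinite environment is described by KMS functionals at unit temperature (Appendix~\ref{app:kms}). Such a functional is a mixture $\mu=\int\varphi\,\mathfrak m(d\varphi)$ of pure phases, or factor states. Adding the term $h_s$ turns it into an unnormalized functional $\mu^h$. We put $z_h(\varphi)=\varphi^h(1)$, which is the ratio of partition functions in the phase $\varphi$.

\subsection{Equilibrium}

\begin{lemma}
\label{lem:passive}
If every exchange move for $h$ has nonnegative work on $\mu=\mu_0\oplus\mu_1$, then $\mu_0$ is KMS for $H$, and $\mu_1=\mu_0^h$.
\end{lemma}

\begin{proof}
Let $K=H+h_s\otimes\ketbra11$, with time evolution $A(t)$. Take $U=e^{i\theta Y}$ with $Y$ local and Hermitian. The first order in $\theta$ gives $\mu([K,Y])=0$, so $\mu$ is stationary.

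Next take a bath qubit with level spacing $\varepsilon\in\mathbb R$, and $Y=A\otimes\ketbra10+A^\dagger\otimes\ketbra01$ with $A$ local. The second order in $\theta$ gives
\begin{align}
\label{eq:second}
\mu(A^\dagger[K,A])+\varepsilon\mu(A^\dagger A)+e^{-\varepsilon}\big\{\mu(A[K,A^\dagger])-\varepsilon\mu(AA^\dagger)\big\}\ge0 .
\end{align}
Define positive measures $m,m'$ by $\mu(A^\dagger A(t))=\int e^{i\omega t}dm$ and $\mu(A(t)A^\dagger)=\int e^{i\omega t}dm'$. By (K1), Eq.~\eqref{eq:second} extends to $\int f(t)A(t)\,dt$ for any Schwartz function $f$. With $\hat f(\omega)=\int f(t)e^{i\omega t}dt$, it becomes
\begin{align}
\int|\hat f(\omega)|^2\,(\omega+\varepsilon)\,(dm-e^{-\varepsilon}dm')\ge0 .
\end{align}
Thus $m\ge e^{-\varepsilon}m'$ on $\omega>-\varepsilon$, and $m\le e^{-\varepsilon}m'$ on $\omega<-\varepsilon$. Since $\varepsilon$ is arbitrary, $dm=e^\omega dm'$. By (K2), $\mu$ is KMS for $K$.

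Perturbing $\mu$ by $-h_s\otimes\ketbra11$ gives a KMS functional for a dynamics that acts trivially on the flag. The KMS condition forces it to have the form $\mu'\otimes\Tr$, with $\mu'$ KMS for $H$. Undoing the perturbation gives $\mu=\mu'\oplus(\mu')^h$.
\end{proof}

\subsection{Reversible insertion}

A clause can be inserted locally at the cost of the free energy difference. The operation stays within each pure phase, so the cost is an average of $-\ln z_h$.

\begin{lemma}
\label{lem:insert}
If $\mu=\int\varphi\,\mathfrak m(d\varphi)$ is KMS for $H$, then
\begin{align}
\inf_Vw_V(\mu)\le-\int\ln z_h(\varphi)\,\mathfrak m(d\varphi),
\end{align}
where the infimum is over insertion moves for $h$.
\end{lemma}

\begin{proof}
We may assume $\mu(1)=1$. Fix a small $\kappa>0$.

\emph{A single phase.} Let $\varphi$ be a factor KMS state and $g=-\ln z_h(\varphi)$, so that $|g|\le b$. Adjoin infinitely many qutrits, each in the state proportional to ${\rm diag}(1,\frac12,\frac13)$. Let $\hat H$ be $H$ plus their bath Hamiltonians, and let $\hat\varphi$ be the product state, with GNS vector $\xi$ and Liouvillean $L$. By (K5), its von Neumann algebra $\mathcal M$ is a factor of type III$_1$. By (K3), the unit vector $\xi'=e^{-(L+h_s-g)/2}\xi$ lies in the natural cone, and
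\begin{align}
\label{eq:relmod}
e^{-(L+h_s-g)/2}A\xi=JA^\dagger\xi'\qquad(A\in\mathcal M).
\end{align}

By (K5) there is a unitary $u\in\mathcal M$ for which the state of $u\xi$ is as close as we wish to that of $\xi'$. The former state is represented in the cone by $uJuJ\xi$. By (K4), the quantity
\begin{align}
\|uJuJ\xi-\xi'\|=\|u\xi-Ju^\dagger\xi'\|=\big\|\big(1-e^{-(L+h_s-g)/2}\big)u\xi\big\|
\end{align}
can therefore be made arbitrarily small. Kaplansky's density theorem, applied to the middle expression, allows us to take $u$ to be a local unitary.

Let $f$ be a centered Gaussian probability density with $\|f'\|_1\le\kappa$, and set
\begin{align}
X=\int f(t)\,e^{it(\hat H+h_s-g)}\,u\,e^{-it\hat H}\,dt .
\end{align}
This is a quasi-local operator with $\|X\|\le1$. Integration by parts gives $\|(\hat H+h_s-g)X-X\hat H\|\le\kappa$. Moreover $X\xi=\hat f(L+h_s-g)u\xi$, and $|1-\hat f(y)|\le C_f|1-e^{-y/2}|$ for all real $y$. Choosing $u$ after $f$, we can thus make $X\xi$ arbitrarily close to the unit vector $u\xi$. By (K1) we may approximate $X$ in the graph norm and rescale it, to obtain a strictly local $X$ with
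\begin{align}
\|X\|\le1,\qquad\|(\hat H+h_s-g)X-X\hat H\|\le2\kappa,\qquad\hat\varphi(X^\dagger X)\ge1-2\kappa .
\end{align}

To complete $X$ to a unitary, add a bath qubit in the state ${\rm diag}(1-\kappa,\kappa)$. Put
\begin{align}
Y=X\otimes\ketbra10+X^\dagger\otimes\ketbra01,\qquad W=e^{i\pi Y/2},\qquad H'=\hat H+(h_s-g)\otimes\ketbra11 .
\end{align}
Then $\|[H',Y]\|\le2\kappa$, so $W$ changes $\avg{H'}$ by at most $4\kappa$. After $W$, the new qubit is in $\ket0$ with probability at most $\kappa+\hat\varphi(\cos^2(\pi|X|/2))\le6\kappa$. Let $V$ be $W$ followed by a flip of that qubit. Its bath consists of this qubit and the finitely many qutrits on which $X$ acts. We have
\begin{align}
\hat H=H'-(h_s-g)\otimes\ketbra11,\qquad \hat H+h_s=H'+g+(h_s-g)\otimes\ketbra00 .
\end{align}
Use the first identity before $W$ and the second after it, and add the change in the bath energy of the qubit. This gives
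\begin{align}
w_V(\varphi)\le g+4\kappa+14b\kappa+6\kappa\ln(1/\kappa),
\end{align}
which tends to $g$ as $\kappa\to0$.

\emph{A mixture of phases.} The set of moves is separable, and the work operator depends continuously on the move. A countable family of moves therefore suffices for all phases. We can then choose moves $V_1,\dots,V_\ell$ and a measurable partition $P_0,\dots,P_\ell$ of the phases such that $\mathfrak m(P_0)\le\kappa$, and $w_{V_j}(\varphi)\le-\ln z_h(\varphi)+\kappa$ on $P_j$ for $j\ge1$. Put $V_0=1$. Give all these moves the product of their baths, let $\hat H$ now include that bath, and write $V_j=e^{iB_j}$ with $B_j$ local and Hermitian.

We identify the $P_j$ with central projections in the GNS representation of $\mu$, and set $Z=\sum_jjP_j$. There are uniformly bounded local Hermitian operators $Z_n$ with $Z_n\to Z$ strongly and $\|[H,Z_n]\|\to0$. To find them, approximate $Z$ by Kaplansky's theorem, average over time with a wide Gaussian, and apply (K1). The time average does not increase the error on the GNS vector, because $Z$ is fixed by the dynamics. Convergence on that vector implies strong convergence, because the vector is separating.

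Let $q_j$ be real polynomials with $q_j(i)=\delta_{ij}$ for $0\le i,j\le\ell$, and put $B^{(n)}=\sum_jq_j(Z_n)B_jq_j(Z_n)$. Then $B^{(n)}\to\sum_jP_jB_j$ and $[\hat H,B^{(n)}]\to\sum_jP_j[\hat H,B_j]$, strongly and with bounded norms. For local Hermitian $B$,
\begin{align}
e^{-iB}(\hat H+h_s)e^{iB}-\hat H=e^{-iB}h_se^{iB}+i\int_0^1e^{-itB}[\hat H,B]e^{itB}\,dt .
\end{align}
The work of the move $e^{iB^{(n)}}$ thus converges to $\sum_j\int_{P_j}w_{V_j}(\varphi)\,d\mathfrak m$. This is at most $-\int\ln z_h\,d\mathfrak m+(1+2b)\kappa$.
\end{proof}

\subsection{A uniform alternative}

Fix a degree bound. The \emph{$R$-ball} of a slot consists of the qubits within distance $R$ of it and the clauses contained in that set. There are finitely many $R$-balls up to isomorphism. A ball is \emph{split} if the $k$ qubits of the slot lie in $k$ different connected components. An \emph{$R$-move} acts within distance $R-1$ of the slot, and its bath has dimension at most $R$ and $\|H_\tau\|\le R$. Its work depends only on the state of the $R$-ball and the flag. The work operators of $R$-moves are uniformly bounded.

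The next lemma says that either an exchange move extracts a definite amount of work, or a clause can be inserted at nearly the equilibrium price.

\begin{lemma}
\label{lem:local}
For every degree bound and $\delta>0$, there are $R$ and $\Lambda$ with the following property. Let $x$ be an $R$-ball, and let $\mu_0$ and $\mu_h$, $h\in\operatorname{supp}\pi$, be positive operators on its qubits. Then there are insertion $R$-moves $V_h$ and exchange $R$-moves $U_h$ such that $\gamma_h:=-w_{U_h}(\mu_0\oplus\mu_h)\ge0$ and
\begin{align}
\label{eq:local}
\E_h\big[w_{V_h}(\mu_0)+\Tr\mu_h-\Lambda\gamma_h\big]\le(1+\psi_x)\Tr\mu_0+\delta\,\big(\Tr\mu_0+\E_h\Tr\mu_h\big).
\end{align}
Here $\psi_x=\psi$ if $x$ is split, and $\psi_x=e^b$ otherwise.
\end{lemma}

\begin{proof}
Suppose that there is a counterexample with $R=\Lambda=j$ for every $j$. Normalize it so that $\Tr\mu_0+\E_h\Tr\mu_h=1$. Along a subsequence, the balls are all split or all not split, they converge to an environment $x$, and the $\mu$'s converge on local operators to positive functionals.

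Take $V_h=1$ in the violated inequality. This shows that $\E_h\gamma_h\le(b+1)/j$ for all exchange $j$-moves with $\gamma_h\ge0$. Hence every exchange move has nonnegative work in the limit. By Lemma~\ref{lem:passive}, $\mu_0=\int\varphi\,d\mathfrak m$ is KMS and $\mu_h(1)=\int z_h\,d\mathfrak m$.

Now take $U_h=1$. In the limit, all insertion moves satisfy
\begin{align}
\E_h\big[w_{V_h}(\mu_0)+\mu_h(1)\big]\ge(1+\psi_x)\mu_0(1)+\delta .
\end{align}
By Lemma~\ref{lem:insert}, this implies
\begin{align}
\label{eq:contra}
\int\E_h\,\chi\big(\ln z_h(\varphi)\big)\,d\mathfrak m\ \ge\ \psi_x\,\mu_0(1)+\delta .
\end{align}
Let $\rho$ be the restriction of $\varphi$ to the slot. It does not depend on $h$. By (K3), $-\Tr\rho h\le\ln z_h(\varphi)\le\ln\Tr\rho e^{-h}$. If $x$ is split, then $\rho$ is a product state by (K6), and convexity of $\chi$ bounds the integrand by $\psi$. In any case the integrand is at most $e^b$. Both bounds contradict Eq.~\eqref{eq:contra}.
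\end{proof}

\section{Clause exchange}
\label{sec:exchange}

We now design a protocol on an auxiliary system of $n$ qubits. The size $n$ is large and is taken from a sequence along which $\E E_0/n\to e_0$. The protocol receives a \emph{seed}, consisting of a random set of clauses together with a ground state for them. It produces a low energy state for an independent instance $G\sim\Poi_\alpha$.

\subsection{Potential}

At each stage there is a random multiset $A$ of \emph{scaffold} clauses, with a fugacity $\lambda$ that decreases from $\alpha$ to a small value $\eta$. There is also a record $Q$ of the batches of \emph{real} clauses offered so far, whose total density is $\alpha-\lambda$. An offered clause is \emph{accepted} if each of its qubits lies in at most $\Delta$ of the clauses offered up to and including its own batch. We write $H_Q$ for the sum of the accepted terms. The scaffold will always have degree at most $\Delta$. The current graph, made of the scaffold and the accepted clauses, thus has degree at most $2\Delta$.

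Let $\rho$ be the state of the qubits conditioned on $(A,Q)$, and let $P_{A|Q}$ be the conditional law of $A$. Our potential is
\begin{align}
\label{eq:Phi}
\Phi=\E\big[S(\rho)-\Tr\rho\,(H_A+H_Q)\big]-\E_Q\,S(P_{A|Q}\|\Poi_\lambda),
\end{align}
where $S(\cdot\|\cdot)$ is relative entropy. Put $\nu=\E|A|/n$. For real $\theta$, the Gibbs variational principle gives $S(P\|\Poi_\lambda)\ge\theta\,\E_P|A|-\lambda n(e^\theta-1)$. Therefore
\begin{align}
\label{eq:upper}
\frac\Phi n\le\ln2-\frac{\E\Tr\rho H_Q}{n}+(b-\theta)\nu+\lambda(e^\theta-1).
\end{align}
We shall maintain $\Phi\ge-C_0n$, where $C_0=\alpha b+\alpha(\psi+1)+1$. Taking $\theta=b+1$ then gives
\begin{align}
\nu\le C_1:=C_0+\ln2+\alpha b+\alpha e^{b+1}.
\end{align}

The parameters are chosen in the following order.
\begin{enumerate}
\item Fix $0<\eta<\min(1,\alpha)$, and set $\delta=\eta^2/(8+8C_1)$.
\item Take $\Delta$ so large that $bk^2(C_1+\alpha)/\Delta\le\eta/4$ and that the seed below exists.
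\item Take $R$ and $\Lambda$ from Lemma~\ref{lem:local}, for this $\delta$ and degree $2\Delta$.
\item Take a step $p\le\eta$ sufficiently small, with $(\alpha-\eta)/p$ an integer.
\item Take $n$ sufficiently large.
\end{enumerate}
In this section $C$ denotes constants that may depend on the choices in steps 1--3, but not on $p$ or $n$.

For the seed, condition $\Poi_\alpha$ on the event that all degrees are at most $\Delta$ and $E_0\le n(e_0+\eta/2)$. The second requirement fails with probability at most $e^{-cn}$, where $c>0$ does not depend on $\Delta$. Each degree is Poisson with mean $k\alpha$. By the Harris inequality, the first requirement holds with probability at least $e^{-n\min(c,\eta)/4}$ once $\Delta$ is large. The event thus has probability at least $e^{-\eta n/2}$. Draw $A$ from the conditioned law and let $\rho$ be a ground state of $H_A$. With $\lambda=\alpha$, we have
\begin{align}
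\label{eq:initial}
\Phi\ge-n(e_0+\eta).
\end{align}

\subsection{Local statistics}

Call a slot \emph{open} if each of its qubits has scaffold degree less than $\Delta$. We identify every $R$-ball with a fixed representative $x$ of its class by a uniformly random isomorphism, and write $\rho|_x$ for the restriction of $\rho$ to it. Before each round, define
\begin{align}
\mu_0(x)&=\E\big[\mathbf 1\{s\text{ is open and has ball }x\}\,\rho|_x\big],\\
\mu_h(x)&=\frac1{\lambda n\,\pi(h)}\,\E\sum_{(s,h)\in A}\mathbf 1\{s\text{ has ball }x\text{ once this clause is removed}\}\,\rho|_x .
\end{align}
In the first line $s$ is an independent uniform slot. Then $\sum_x\Tr\mu_0(x)\le1$ and $\sum_x\E_h\Tr\mu_h(x)=\nu/\lambda$. A ball fails to be split only if two qubits of its slot are within distance $2R+1$. Such balls have total $\mu_0$-weight at most $C/n$.

Lemma~\ref{lem:local} supplies moves $V_{x,h}$ and $U_{x,h}$, and numbers $\gamma_{x,h}\ge0$. Put
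\begin{align}
\mathcal W=\sum_x\E_h\,w_{V_{x,h}}(\mu_0(x)),\qquad\mathcal G=\sum_x\E_h\,\gamma_{x,h}.
\end{align}
Summing Eq.~\eqref{eq:local} over $x$ and using $\lambda\ge\eta$, we obtain
\begin{align}
\label{eq:summed}
\mathcal W+\frac\nu\lambda-1\le\psi+\Lambda\mathcal G+\delta\Big(1+\frac{C_1}\eta\Big)+\frac Cn .
\end{align}
If $\Lambda\mathcal G>\delta$ we perform an exchange round. Otherwise we perform an insertion round. This decision and the tables of moves depend on the law of the system, and not on its realization.

\subsection{Exchange rounds}

Mark each scaffold clause independently with probability $p$, and draw fresh clauses from $\Poi_{p\lambda}$. The marked and fresh clauses are the \emph{candidates}. List them in random order, and give each a flag, equal to $1$ if it is marked and $0$ if it is fresh. Balls, distances and openness now refer to the graph without the candidates.

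A candidate is \emph{active} if its slot is open and no other candidate has a qubit within distance $2R$ of it. This does not depend on the flags. To each active candidate $(s,h)$ with ball $x$, apply $U_{x,h}$ with a new bath. Then measure all flags. The new scaffold consists of the unmarked clauses and the candidates with flag $1$. Its degree is still at most $\Delta$.

We claim that $\Phi$ changes by at least minus the expected total work. For fixed $Q$, the two entropic terms in Eq.~\eqref{eq:Phi} combine to $-S(\varrho\,\|\,\Poi_\lambda\otimes1)$, where $\varrho$ is the joint classical-quantum state of scaffold and qubits. Forming the candidates is a channel. It maps the reference operator to one in which the unmarked clauses have law $\Poi_{(1-p)\lambda}$, the candidates independently have law $\Poi_{2p\lambda}$, and the flags are maximally mixed. Measuring the flags and forming the new scaffold is a channel that maps this reference back to $\Poi_\lambda\otimes1$.

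By data processing, neither channel lowers the entropic terms. Neither changes the energy, when each candidate term is controlled by its flag. Between the two channels we condition on the unmarked clauses and the list. The reference is then a multiple of the identity on qubits and flags, so Eq.~\eqref{eq:secondlaw} applies. The works of the different moves add, since no term of the Hamiltonian meets the supports of two of them. This proves the claim.

Suppose for a moment that no candidate were obstructed by another. The slot of a marked clause is always open once the clause is removed. By the definitions of $\mu_0$ and $\mu_h$, the expected work would be
\begin{align}
p\lambda n\sum_x\E_h\,w_{U_{x,h}}\big(\mu_0(x)\oplus\mu_h(x)\big)=-p\lambda n\,\mathcal G .
\end{align}
Conditional on $(A,Q)$ and on a given candidate, another candidate comes within distance $2R$ with probability at most $Cp$. There are $p(\lambda+\nu)n$ candidates on average, and their works are bounded. The correction is thus at most $Cp^2n$. For small $p$, an exchange round therefore gives
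\begin{align}
\label{eq:exgain}
\Phi_{\rm new}-\Phi\ge\frac{p\,\eta\,\delta}{2\Lambda}\,n .
\end{align}

\subsection{Insertion rounds}

Offer a new batch of real clauses with law $\Poi_p$. To each offered clause $(s,h)$ with ball $x$, apply $V_{x,h}$, provided that $s$ is open and no other clause of the batch has a qubit within distance $2R$. Add the other offered terms without any move. Delete the terms that are not accepted. Finally, lower $\lambda$ to $\lambda-p$.

The batch is independent of the current system. An offered slot fails to be open with probability at most $k^2\nu/\Delta$, and an offered clause is rejected with probability at most $k^2\alpha/\Delta$. Each of these events costs at most $b$. The expected work, including deletions, is therefore at most $pn(\mathcal W+\eta/4+Cp)$.

The conditional law of the scaffold is unchanged. Lowering the fugacity increases its relative entropy by
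\begin{align}
\nu n\ln\frac\lambda{\lambda-p}-pn\le pn\Big(\frac\nu\lambda-1+Cp\Big).
\end{align}
We combine these bounds with Eqs.~\eqref{eq:secondlaw} and~\eqref{eq:summed}, using $\Lambda\mathcal G\le\delta$ and $\delta(2+C_1/\eta)\le\eta/4$. For small $p$ and large $n$, an insertion round gives
\begin{align}
\label{eq:insloss}
\Phi_{\rm new}-\Phi\ge-pn\,(\psi+\eta).
\end{align}

\subsection{Termination}

We stop when $\lambda=\eta$. The instance $G$ consists of all the offered batches and one last batch, of density $\eta$, which the protocol ignores. It has law $\Poi_\alpha$.

\begin{proposition}
\label{prop:transport}
The protocol stops after at most $T$ rounds, with $T$ independent of $n$. Its final state satisfies
\begin{align}
\label{eq:transport}
\frac{\E\Tr\rho H_G}n\le e_0+\ln2+\alpha\psi+(1+2\alpha+b+e^b)\,\eta .
\end{align}
\end{proposition}

\begin{proof}
There are at most $(\alpha-\eta)/p$ insertion rounds. By induction, Eqs.~\eqref{eq:initial}, \eqref{eq:exgain} and~\eqref{eq:insloss} give
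\begin{align}
\label{eq:lower}
\Phi/n\ge-e_0-\eta-\alpha(\psi+\eta)\ge-C_0
\end{align}
at every stage, as required. Equation~\eqref{eq:upper} with $\theta=b$ bounds $\Phi/n$ above by $\ln2+\alpha b+\alpha e^b$. By Eq.~\eqref{eq:exgain}, the number of exchange rounds is then bounded independently of $n$.

At the end, compare Eq.~\eqref{eq:lower} with Eq.~\eqref{eq:upper} for $\theta=b$ and $\lambda=\eta$. This bounds $\E\Tr\rho H_Q$. The rejected clauses add at most $\alpha\eta/4$ per qubit, and the last batch adds at most $b\eta$.
\end{proof}

\section{Removing the seed}
\label{sec:seed}

The seed may be highly entangled, but its clauses are independent of all the others that the protocol uses. We exploit this to replace it by independent states of bounded size.

Call the fresh candidates and the clauses of $G$ \emph{links}, and label each with its round. The links form a Poisson process of density at most $\alpha(1+T)$, independent of the seed. Once its tables are fixed, the protocol can be run on any graph made of links and of seed clauses of degree at most $\Delta$, in any initial state. Each round has bounded range in this graph. Hence there is $r=r(T,R)$ such that the expected final energy of a link is determined by the labeled graph within distance $r$ and by the initial state there. It is linear in that state and bounded by $b$.

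\subsection{Local limit}

The \emph{piece} at a qubit $v$ is the ball of radius $r$ about $v$ in the seed graph, rooted at $v$, together with the state of its qubits. We regard a random piece as a classical-quantum state on a space whose dimension $d$ does not depend on $n$.

Given such a state $\sigma$, define a random graph $\mathcal T(\sigma)$, with an initial state, as follows. Begin with one real link on $k$ \emph{new} qubits. Attach to each new qubit an independent piece with law $\sigma$, rooted at that qubit. At every qubit of every piece, attach links with the Poisson rates and labels that a qubit sees in the protocol. Each of these links leads to $k-1$ new qubits, and the construction repeats. Let $u(\sigma)$ be the expected final energy of the first link when the protocol is run on $\mathcal T(\sigma)$.

\begin{lemma}
\label{lem:definetti}
If $n$ is large enough, there is a $\sigma$ with $\alpha\,u(\sigma)\le\E\Tr\rho H_G/n+\eta$.
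\end{lemma}

\begin{proof}
Choose $m=\lfloor n^{1/3}\rfloor$ independent uniform qubits. The seed has bounded degree, so their pieces are disjoint and nonadjacent except with probability $O(m^2/n)$. On the exceptional event, replace every piece by a fixed default. Averaging over the seed and the chosen qubits gives a permutation invariant state of $m$ pieces. By the quantum de Finetti theorem \cite{CKMR}, its restriction to $\ell$ pieces is within $4d^2\ell/m$ in trace norm of a mixture $\int\sigma^{\otimes\ell}M(d\sigma)$. Dephasing the classical registers, we may take each $\sigma$ to be classical-quantum.

By the Mecke formula for Poisson processes, $\E\Tr\rho H_G/(\alpha n)$ is the expected final energy of one additional, independent real link. Explore the neighborhood of radius $r$ of this link. Pieces have bounded size and links have bounded density. The probability that the exploration meets more than $\ell$ pieces therefore tends to zero as $\ell\to\infty$, uniformly in $n$ and in the seed. The same holds in $\mathcal T(\sigma)$, uniformly in $\sigma$.

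For fixed $\ell$, up to an error $O(1/n)$ in total variation, the links found at the explored qubits are independent Poisson processes. Their other endpoints are independent uniform qubits, whose pieces do not touch those already found. The exploration thus follows the rule defining $\mathcal T$, with pieces read from the list above. Taking first $\ell$ and then $n$ large, we find that $\E\Tr\rho H_G/(\alpha n)$ is within $\eta/\alpha$ of $\int u(\sigma)M(d\sigma)$. None of the errors depends on the tables. Some $\sigma$ does at least as well as the average.
\end{proof}

\subsection{The circuit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix one sufficiently large $n$, its protocol, and the state $\sigma$ of Lemma~\ref{lem:definetti}. These data are finite. Now let $G\sim\Poi_\alpha$ be an instance on $N$ qubits, with $N\to\infty$.

Assign each clause of $G$ independently to a batch, with probabilities proportional to the batch densities. Give every qubit $v$ a private \emph{attachment} made of ancillas. It is an independent copy of the part of $\mathcal T(\sigma)$ that grows from a new qubit, cut off at distance $r$, with the real links at $v$ itself omitted. Those links are supplied by $G$. Run the protocol on the resulting graph.

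The local limit of $G$ is the Poisson hypertree. The $r$-neighborhood of a typical clause in the enlarged graph therefore converges to that of the first link of $\mathcal T(\sigma)$, and its expected energy tends to $u(\sigma)$.

To bound the resources, ignore the clauses of $G$ that meet a qubit of degree above $K$. Also replace any attachment with more than $K$ qubits or clauses by the bare qubit $v$. For large $K$ this affects the $r$-neighborhoods of an arbitrarily small fraction of the clauses. Each qubit now has a register of bounded size, in which a purification of its attachment is prepared by a fixed circuit. The other random choices are purified in the same way.

A round consists of tossing coins, computing balls and activity from the nearby classical data, applying controlled moves, and copying flags into fresh ancillas. In each of these stages every operation involves boundedly many registers, every register is involved in boundedly many operations, and the order is immaterial. Greedy coloring schedules the stage in bounded depth and linear time. There are at most $T$ rounds, so we have a shallow algorithm.

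The energy of a clause in $\sigma_G$ is a bounded function of its neighborhood of bounded radius in $G$. Empirical neighborhood statistics of sparse random hypergraphs converge in probability. Hence $\Tr\sigma_GH_G/N$ converges in probability to a limit, which is at most $\alpha u(\sigma)+\eta$ for large $K$. Proposition~\ref{prop:transport} and Lemma~\ref{lem:definetti}, with $\eta$ small, give Eq.~\eqref{eq:main}.
\end{proof}

The construction also serves an instance of any lower density $\alpha'<\alpha$. We simply include the missing real links at $v$, of density $\alpha-\alpha'$, in its attachment. The local limit is again $\mathcal T(\sigma)$, so the same energy \emph{per clause} is achieved.

\section{The phase diagram}
\label{sec:phase}

We now restore $\beta$ and prove Theorem~\ref{thm:qsat} and Corollary~\ref{cor:pspin}. Throughout, $q=2^k$.

\subsection{Distance to the ground state}

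For a projector, both arguments of $\chi$ in Eq.~\eqref{eq:psi} lie in $[-\beta\Tr\rho\Pi,0]$. On the negative axis $\chi(y)\le y^2/2$, so Eq.~\eqref{eq:moments} gives $\psi(\beta)\le\beta^2/q^2$. With $\beta=q\sqrt{\ln2/\alpha}$,
\begin{align}
\label{eq:qsatgap}
\frac{\ln2+\alpha\psi(\beta)}\beta\le\frac{2\sqrt{\alpha\ln2}}q .
\end{align}
This proves part (a).

The Haar measure is essential here. For a classical clause and a computational basis state, $\E(\Tr\rho\Pi)^2$ is $1/q$ rather than of order $1/q^2$, and the bound is larger by a factor of order $2^{k/2}$.

\subsection{The optimal gain}

Ambainis, Kempe and Sattath \cite{AKS} proved that random $k$-QSAT is satisfiable w.h.p.\ at densities up to $2^k/(12ek^2)$. In particular, $\Gamma_0(\alpha)=\alpha/q$ for $\alpha\le\alpha_1:=q/(40k^2)$.

\begin{lemma}
\label{lem:gain}
For $k\ge33$ and $\alpha\ge\alpha_1$, we have $\Gamma_0(\alpha)\ge\sqrt{\alpha/q}\,/(48k^2)$.
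\end{lemma}

\begin{proof}
Let $\Gamma^{(N)}(\alpha)=\alpha/q-\E E_0/N$. Differentiating the Poisson law gives
\begin{align}
\frac{d\Gamma^{(N)}}{d\alpha}=\frac1q-\E\,\Delta E,
\end{align}
where $\Delta E$ is the increase of the ground state energy when an independent clause $(s,\Pi)$ is added. Keeping the old ground state $\ket\Omega$ shows that the derivative is nonnegative. Hence $\Gamma^{(N)}(\alpha)\ge1/(40k^2)-o(1)$ for $\alpha\ge\alpha_1$. This proves the lemma for $\alpha\le q$.

For $\alpha\ge q$, use the trial state $(1-\theta\Pi_s)\ket\Omega$ with $0\le\theta\le1/4$. Put $X=H_G-E_0$ and $a=\avg{\Pi_s}$, with expectations in $\ket\Omega$. Since $X\ket\Omega=0$,
\begin{align}
\Delta E\le\frac{\theta^2\avg{\Pi_sX\Pi_s}+(1-\theta)^2a}{1-2\theta a}\le2\theta^2\avg{\Pi_sX\Pi_s}+(1-\theta)a+4\theta a^2 .
\end{align}
Let $\mathcal D_s$ completely depolarize the qubits of $s$. Equations~\eqref{eq:moments} and~\eqref{eq:twirl}, with $q\ge16$, give
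\begin{align}
\label{eq:ode}
\frac{d\Gamma^{(N)}}{d\alpha}\ge\frac1q\Big(\frac\theta2-2\theta^2B\Big),\qquad B=\E\avg{\mathcal D_sH_G-H_G}.
\end{align}

A random slot meets a given clause $c$ in exactly one specified qubit with probability $k/N+O(N^{-2})$. It meets $c$ in two or more qubits with probability $O(N^{-2})$. Thus
\begin{align}
B=\frac{k^2}N\,\E\Big\langle\sum_{c\in G}Y_c\Big\rangle+O(1/N),\qquad Y_c=\frac1k\sum_{i\in c}\mathcal D_i\Pi_c-\Pi_c .
\end{align}
Given the slots, the $Y_c$ are independent. They satisfy $\E Y_c=0$, $\|Y_c\|\le1$ and $\E Y_c^2\le4/q$. The matrix Bernstein inequality \cite{Tropp} bounds the expected largest eigenvalue of such a sum by $\sqrt{2v\ln d}+\frac13\ln d$, where $d=2^N$ and $v=4|G|/q$. It follows that $B\le3k^2\sqrt{\alpha/q}$ for large $N$, uniformly on bounded intervals of $\alpha\ge q$.

Taking $\theta=\sqrt{q/\alpha}/(24k^2)$ in Eq.~\eqref{eq:ode} gives $d\Gamma^{(N)}/d\alpha\ge1/(96k^2\sqrt{\alpha q})$. Integrating from $q$ to $\alpha$ completes the proof.
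\end{proof}

For $\alpha\ge\alpha_1$, the right side of Eq.~\eqref{eq:qsatgap} is therefore at most $96\sqrt{\ln2}\,k^22^{-k/2}\,\Gamma_0(\alpha)$. Since $96\sqrt{\ln2}<80$, part (b) follows on taking $\epsilon$ small. For $\alpha<\alpha_1$ we use the algorithm designed for $\alpha_1$, as described at the end of Section~\ref{sec:seed}. The optimal gain per clause is $1/q$ at both densities, so the same fraction is attained.

\subsection{Product states}

On the sphere of radius $1+1/k$, choose $m=O(k)$ vectors whose convex hull contains the Bloch ball. A net of angular mesh $\arccos(k/(k+1))$ suffices. To each vector $v$ associate the operator $(1+v\cdot\vec\sigma)/2$, which has trace $1$ and trace norm $1+1/k$. The energy is affine in each Bloch vector. Its minimum over product states is thus at least its minimum over the $m^N$ assignments of these operators.

Fix an assignment, and let $y$ be the energy of a random clause. Then $\E y=1/q$. A product of $k$ of the operators has trace norm at most $e$, so Eq.~\eqref{eq:moments} gives $\E|y|^j\le j!\,(e/q)^j$. For $0<t\le1/2$, the gain $\Gamma$ of the assignment satisfies
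\begin{align}
\ln\E\,e^{tqN\Gamma/e}=\alpha N\,\E\,\chi(-tqy/e)\le\alpha N\sum_{j\ge2}t^j\le2\alpha Nt^2 .
\end{align}
Let $\ell=\ln(2m)$. If $\alpha\ge2\ell$, take $t=\sqrt{\ell/(2\alpha)}$. A union bound shows that, except with probability $2^{-N}$, every product state has gain at most
\begin{align}
\label{eq:product}
2e\sqrt{2\alpha\ell}\,/\,q .
\end{align}
If $\alpha<2\ell$, the same bound holds because no gain exceeds $\alpha/q$. Dividing Eq.~\eqref{eq:product} by $\alpha/q$ for $\alpha\le\alpha_1$, and by the bound of Lemma~\ref{lem:gain} otherwise, proves part (c).

\subsection{The quantum spin glass}

Replace $h$ by zero when $\|h\|>b:=\ln\alpha$. The discarded terms change every energy per qubit by at most $\alpha\,\E[\|h\|;\|h\|>b]+o(1)$, w.h.p. By Gaussian tails, this expectation term vanishes as $\alpha\to\infty$ at fixed $k$.

For a product state with Bloch vectors $v_i$, we have $\E(\Tr\rho h)^2\le\prod_i|v_i|^2\le1$. Jensen's inequality and Hoeffding's lemma give $0\le\ln\Tr\rho e^{-\beta h}+\beta\Tr\rho h\le\beta^2b^2/2$. Since $\chi(y)\le e^{|y|}y^2/2$,
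\begin{align}
\psi(\beta)\le\tfrac12\,e^{\beta b}\,\big(\beta+\beta^2b^2/2\big)^2 .
\end{align}
With $\beta=\sqrt{2\ln2/\alpha}$ the right side is $(1+o(1))\beta^2/2$. Theorem~\ref{thm:main} now gives Corollary~\ref{cor:pspin}.

\section{Concluding remarks}
\label{sec:conclusion}

For large $k$ and $\alpha\gg\ln k$, entanglement is responsible for almost all of the energy that can be gained in random $k$-QSAT. The entanglement needed is nevertheless of bounded range, and it can be arranged by looking only at bounded neighborhoods of the instance. In the language of Ref.~\cite{Hsu}, the region C exists and fills nearly all of the accessible diagram below infinite temperature. The region Q has relative width at most $80k^22^{-k/2}$. The proof needs no spectral gap or mixing time, and it makes no assumption about phase transitions on the way to the ground state.

We have not shown that Q is empty, and Corollary~\ref{cor:pspin} limits the gap conjectured in Ref.~\cite{AG} without excluding it. At $k=3$, the case studied numerically in Ref.~\cite{Hsu}, Theorem~\ref{thm:qsat}(a) holds but gives no small relative error. Some loss is unavoidable in a theorem of this generality, since Theorem~\ref{thm:main} includes classical spin glasses, for which local algorithms are suboptimal \cite{CGPR}. A witness, however, may depend on the instance nonlocally. It would be interesting to know whether a nonlocal classical choice of pure phase, followed by a constant-depth circuit, closes the remaining gap. An explicit bound on the depth is also open.

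\appendix

\section{KMS states}
\label{app:kms}

We use the following facts for a countable set of finite-dimensional sites with a bounded interaction of bounded degree. The temperature is one, and a KMS functional is a nonnegative multiple of a KMS state. Facts (K1), (K2) and (K4) can be found in Ref.~\cite{BR}, Sections 6.2, 5.3 and 2.5 respectively.

\emph{(K1) Dynamics.} The evolution $A(t)$ exists on the quasi-local algebra and is norm continuous in $t$. Local operators form a core for its generator $A\mapsto i[H,A]$.

\emph{(K2) Equilibrium.} A stationary positive functional is KMS if and only if the measures in the proof of Lemma~\ref{lem:passive} satisfy $dm=e^\omega dm'$ for every local $A$. Its GNS vector $\xi$ is then separating for the von Neumann algebra $\mathcal M$, and the dynamics fixes the center of $\mathcal M$. The central decomposition writes the functional as an integral of factor KMS states, with measurable sets of these corresponding to central projections. The factor KMS states are the extremal ones. The Liouvillean is defined by $e^{itL}A\xi=A(t)\xi$.

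\emph{(K3) Perturbations} (Araki; see Ref.~\cite{BR}, Section 5.4, and Ref.~\cite{DJP}). Let $\mu$ be KMS and let $h$ be local and Hermitian. The vector $\xi_h=e^{-(L+h)/2}\xi$ lies in the natural cone. It defines a functional $\mu^h$ that is KMS for $H+h$, and $(\mu^h)^{-h}=\mu$. With $J$ the modular conjugation, $e^{-(L+h)/2}A\xi=JA^\dagger\xi_h$ for $A\in\mathcal M$. For a state, the Peierls--Bogoliubov and Golden--Thompson inequalities read
\begin{align}
e^{-\mu(h)}\le\mu^h(1)\le\mu(e^{-h}).
\end{align}
Since $L$ and $h$ decompose over the center, $\mu^h=\int\varphi^h\,d\mathfrak m$.

\emph{(K4) The natural cone.} Each normal state of $\mathcal M$ has a unique vector in the natural cone. These vectors are fixed by $J$, and the cone is preserved by $uJuJ$ for $u\in\mathcal M$. The squared distance between two cone vectors is at most the norm distance between their states.

\emph{(K5) Type III$_1$.} Because $\ln2/\ln3$ is irrational, the infinite product of qutrits used in Lemma~\ref{lem:insert} generates the Araki--Woods factor of type III$_1$. Its tensor product with any factor is again of type III$_1$ \cite{AW,Connes}. In a type III$_1$ factor with separable predual, the unitary orbit of any normal state is norm dense in the normal states \cite{CS}.

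\emph{(K6) Decoupled systems.} A factor KMS state $\varphi$ of two systems that do not interact is a product. Indeed, the center of the first system's algebra lies in the center of $\mathcal M$, so the restriction $\varphi_1$ is a factor state and hence extremal. For $B\ge0$ in the second system, $A\mapsto\varphi(AB)$ is a KMS functional dominated by $\|B\|\varphi_1$. It therefore equals $\varphi(B)\varphi_1$.

\section{Haar averages}
\label{app:haar}

Let $\Pi$ project onto a Haar random vector in dimension $q$. For a unit vector $v$, the $j$th moment of $\avg{v|\Pi|v}$ is $j!/[q(q+1)\cdots(q+j-1)]$. By convexity, every Hermitian operator $\rho$ satisfies
\begin{align}
\label{eq:moments}
\E\Tr\rho\Pi=\frac{\Tr\rho}q,\qquad\E\,|\Tr\rho\Pi|^j\le j!\,\Big(\frac{\|\rho\|_1}q\Big)^j .
\end{align}
The second moment is $\E\,\Pi\otimes\Pi=(1+F)/[q(q+1)]$, where $F$ is the swap. Hence, for an operator $X$ on a system containing the slot $s$,
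\begin{align}
\label{eq:twirl}
\E\,\Pi_sX\Pi_s=\frac{X+q\,\mathcal D_sX}{q(q+1)},\qquad\mathcal D_sX=\frac{1_s}q\otimes\Tr_sX .
\end{align}

\end{document}
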